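\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{problem}{Problem}

\newcommand{\Prob}[1]{\mathbf{Pr}\left\{#1\right\}}
\newcommand{\Exp}[1]{\mathbf{E}\left\{#1\right\}}
\newcommand{\real}{\mathbf{R}}
\newcommand{\inte}{\mathbf{Z}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}

\begin{document}

\title{What Deadline Probabilities Reveal about the Computation Time of
Reservation Based Soft Real--Time Tasks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether the probability that a periodic task meets its deadline,
known as a function of the budget of its resource reservation, determines
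the distribution of its computation time. We use the standard backlog
model, with i.i.d.\ computation times and deadline equal to the period.
If the computation time is integer valued and bounded, the answer is yes.
The exact probabilities on any interval of real budgets between the mean
and the worst case, however short, single out the distribution, although
the inversion can be exponentially ill conditioned. If the computation
time has a density within constant factors of a log--concave one, the
answer is always no. We parametrise all the nearby densities that give the
same probability at every budget. They form an infinite dimensional
manifold, on which the variance and any finite number of higher central
moments can be changed independently by small amounts. The missing
information is found in overload: together with the probability that no
job ever meets its deadline, the deadline probability determines every
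distribution that has an exponential moment.
\end{abstract}

\section{Introduction}

A soft real--time task is allowed to miss some of its deadlines, and its
requirements are commonly written as a bound on the probability of a
miss~\cite{AB99}. Resource reservations, such as the Constant Bandwidth
Server (CBS)~\cite{AB98}, suit requirements of this kind. Each task is
granted a budget of processor time, and the guarantee it obtains depends
only on its own reservation and workload.

For a periodic task with independent identically distributed (i.i.d.)
computation times, Palopoli, Fontanelli, Abeni and Villalba
Fr\'ias~\cite{PFAF} express the steady state probability of meeting the
deadline through the eigenvalues of a companion matrix. Their method takes
a distribution, resamples it on a grid of step $\Delta$, and returns a
probability for each budget. We call the probability, seen as a function
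of the budget, the \emph{deadline curve} of the task. It is the quantity
that they compare with measurements on a robotic application, and the one
that drives their allocation of bandwidth.

This paper studies the opposite direction. Suppose that a model reproduces
the deadline curve of a task exactly, at every budget. Must it have the
right distribution? If so, a task can in principle be profiled by counting
its misses, and a sweep of the bandwidth is a complete test of an i.i.d.\
model. If not, we would like to know what such a sweep leaves undetermined.

The answer depends on whether the computation time lies on a grid. For a
bounded integer valued computation time, any piece of the curve between
the mean and the worst case determines the whole distribution, including
the part far below the budgets considered (Theorem~\ref{th:discrete}). The
information is carried by very small jumps at rational budgets, and reading
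it can require exponential precision (Proposition~\ref{prop:ill}).

Our main result is that uniqueness fails for \emph{every} density lying
between two constant multiples of a log--concave density. This class
contains the uniform and exponential densities, and the beta density used
in the experiments of~\cite{PFAF}. To describe the failure we introduce an
\emph{overload curve}, which is positive precisely at the budgets below
the mean, where the steady state probability is zero. The two curves
together determine the density (Theorem~\ref{th:two}). Near a given
density, and at fixed mean, they can be varied independently, subject to
two scalar equations (Theorem~\ref{th:chart}). Holding the deadline curve
fixed and varying the overload curve thus produces all the nearby densities
with the same deadline curve (Theorem~\ref{th:twins}). As a consequence, a
model that is exact when the deadline equals the period can underestimate
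the miss probability for longer deadlines by an unbounded factor
(Corollary~\ref{cor:long}).

Section~\ref{sec:related} reviews earlier work, and
Section~\ref{sec:problem} states the problem. In Section~\ref{sec:model}
we encode the two curves in a single measure. Discrete computation times
are treated in Section~\ref{sec:discrete} and continuous ones in
Section~\ref{sec:continuous}. Section~\ref{sec:calibration} applies the
results to the calibration of models, and Section~\ref{sec:conclusions}
concludes.

\section{Related Work}
\label{sec:related}

The queueing model of a reservation is due to Abeni and
Buttazzo~\cite{AB99,AB01}. Palopoli et al.~\cite{PFAF} solve it for
periodic tasks and derive a closed form bound. Later papers replace the
i.i.d.\ assumption by Markov models of the computation
time~\cite{Frias,Friebe}. In all of them the model of the workload is the
input of the analysis and the deadline probability is its output. We know
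of no earlier study of whether the deadline curve determines the
distribution.

Inference for queues is surveyed by Asanjarani et al.~\cite{ANT}. The data
are typically observations of a queue running at one operating point. A
recent example is the work of Jacobovic and Kobzantsev~\cite{JK}, who
estimate the service distribution of a possibly unstable M/G/1 queue from
samples of its workload. Our data consist of one number for each operating
point.

The closest result comes from the theory of random walks. Proving a
conjecture of Chaumont and Doney~\cite{CD}, Kwa\'snicki~\cite{Kw} showed
that a random walk $Z_n$ with $\Prob{Z_1>0}>0$ is determined by the
distributions of $\max\{Z_n,0\}$, $n\geq1$. Let $S_n$ be the total
computation time of $n$ jobs and take $Z_n=S_n-nq_0$. His data are then the
probabilities $\Prob{S_n>nq}$ for $q\geq q_0$, \emph{separately for each
$n$}. The deadline curve gives only the sum $\sum_n n^{-1}\Prob{S_n>nq}$.
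We show that for bounded integer valued steps this sum is already enough,
even on a short interval. For the densities described above it is never
enough, although Kwa\'snicki's theorem applies to them.

Several of our tools are known. The expression of the deadline probability
by this sum is the identity of Sparre Andersen and Spitzer~\cite{Feller}.
The measure $\nu$ used below is, above the mean, the intensity of the
slopes in Abramson and Pitman's Poisson description of the concave
majorant of a walk with continuous steps~\cite{AP}. The idea of recovering
a distribution from its large deviation rates appears in the treatment of
the stochastic geyser problem by Erd\H{o}s and R\'enyi~\cite{ER}, after
B\'artfai. Lemma~\ref{lem:mass} is a variant of Sp\u{a}taru's asymptotics
for Spitzer's series~\cite{Spataru}. Our contour integrals are of
Pollaczek's type~\cite{ACW}, and separating the singular term at zero drift
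is familiar from corrected diffusion approximations~\cite{Siegmund}.

\section{Problem Description}
\label{sec:problem}

\subsection{Task Model}

A task releases a job every $T$ time units. The computation times
$c_0,c_1,\ldots$ are i.i.d.\ with distribution $\mu$, and
$S_n=c_0+\cdots+c_{n-1}$. Throughout the paper, a \emph{distribution} is a
probability law on $[0,\infty)$ that has a finite mean $m$ and is not a
point mass. When they exist, the central moments are
$m_k=\Exp{(c_0-m)^k}$, and $\sigma^2=m_2$. We say that $\mu$ has an
\emph{exponential moment} if $\Exp{e^{\theta c_0}}<\infty$ for some
$\theta>0$. Quantities that refer to a second distribution $\tilde\mu$
carry a tilde. The relative deadline is $T$, except in
Section~\ref{sec:long}.

\subsection{The scheduling algorithm}

The task is served by a CBS with budget $Q^s$ and period $T^s=T/N$, where
$N$ is an integer. It is therefore guaranteed $q=NQ^s$ units of execution
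in each task period. From now on ``budget'' refers to $q$, which we treat
as a real parameter. As in~\cite{AB01,PFAF}, the work pending just after
the release of job $k$ obeys
\begin{equation}
\label{eq:backlog}
v_0=c_0,\qquad v_{k+1}=\max\{0,v_k-q\}+c_{k+1},
\end{equation}
and the job completes within $\lceil v_k/Q^s\rceil T^s$ of its release.
Accordingly, job $k$ is counted as meeting its deadline when $v_k\leq q$.
All our statements concern this model, in which the task receives only the
service that is guaranteed to it.

\subsection{Problem Statement}

\begin{definition}
The \emph{deadline curve} and the \emph{overload curve} of $\mu$ are, for
$q\geq0$,
\[
p(q)=\lim_{k\to\infty}\Prob{v_k\leq q},\qquad
\omega(q)=\Prob{v_k>q\text{ for all }k\geq0}.
\]
Two distributions are \emph{twins} if they have the same deadline curve.
\end{definition}

The number $p(q)$ is the steady state probability computed in~\cite{PFAF}.
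The number $\omega(q)$ is the probability that a task started without
backlog never meets a deadline.

\begin{problem}
Given $\mu$, decide whether it has a twin other than itself. If it does,
describe the twins close to $\mu$.
\end{problem}

The problem assumes that the curve is known exactly. A negative answer
therefore applies to any experiment that records only long run miss
ratios, whatever its length and whatever budgets it uses.

\section{Stochastic Model}
\label{sec:model}

This section collects the facts we need on random walks, shows that $p$ and
$\omega$ describe the two tails of one measure, and computes the moments of
that measure.

\subsection{Background on random walks}

Let $Z_n$ be a random walk with nonconstant integrable steps. The
identities of Sparre Andersen and Spitzer~\cite[XII.7]{Feller} state that
\begin{equation}
\label{eq:SA}
\begin{aligned}
\Prob{Z_n\leq0\text{ for all }n\geq1}&=\exp\Big(-\sum_{n\geq1}\tfrac1n\Prob{Z_n>0}\Big),\\
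\Prob{Z_n>0\text{ for all }n\geq1}&=\exp\Big(-\sum_{n\geq1}\tfrac1n\Prob{Z_n\leq0}\Big).
\end{aligned}
\end{equation}
The first probability is positive exactly when $\Exp{Z_1}<0$, and the
second exactly when $\Exp{Z_1}>0$~\cite[XII.2]{Feller}.

Let $\Lambda(\theta)=\log\Exp{e^{\theta c_0}}\in(-\infty,\infty]$ and
$I(x)=\sup_\theta(\theta x-\Lambda(\theta))$. Since $\Lambda$ is convex and
lower semicontinuous, $\Lambda(\theta)=\sup_x(\theta x-I(x))$. For $q>m$
and for every open set $G$, the bounds of Chernoff and Cram\'er give
\begin{equation}
\label{eq:cramer}
\Prob{S_n\geq nq}\leq e^{-nI(q)},\qquad
\liminf_{n\to\infty}\frac1n\log\Prob{S_n/n\in G}\geq-\inf_G I .
\end{equation}
Neither requires an exponential moment~\cite[Section~2.2.1]{DZ}.

\subsection{The two curves as tails of a measure}

Define a measure on $[0,\infty)$ by
\begin{equation}
\label{eq:nu}
\nu(B)=\sum_{n\geq1}\frac1n\Prob{S_n/n\in B}.
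\end{equation}
If $\mu$ has a density $u$, then $\nu$ has the density
\begin{equation}
\label{eq:rho}
\rho_u(q)=\sum_{n\geq1}u^{*n}(nq),
\end{equation}
where $u^{*n}$ is the $n$--fold convolution.

\begin{lemma}
\label{lem:tails}
We have $p(q)=e^{-\nu((q,\infty))}$ and $\omega(q)=e^{-\nu([0,q])}$.
Moreover, $p(q)>0$ exactly when $q>m$, and $\omega(q)>0$ exactly when
$q<m$. In particular, $\mu$ and $\tilde\mu$ are twins if and only if
$\tilde m=m$ and $\tilde\nu=\nu$ on $(m,\infty)$.
\end{lemma}

\begin{IEEEproof}
Put $Z_n=S_n-nq$. Iterating~\eqref{eq:backlog} gives
$v_k-q=\max_{0\leq l\leq k}\sum_{j=l}^k(c_j-q)$, which has the distribution
of $\max_{1\leq n\leq k+1}Z_n$. Hence $p(q)$ is the first probability
in~\eqref{eq:SA}. If $v_0,\ldots,v_{k-1}$ all exceed $q$, then
$v_k-q=Z_{k+1}$. Hence $\omega(q)$ is the second.
\end{IEEEproof}

\subsection{Moments of the measure}

The measure $\nu$ has infinite mass near $m$, but its moments about $m$
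depend on those of $\mu$ in a triangular way. We write $\zeta$ for the
Riemann zeta function.

\begin{lemma}
\label{lem:moments}
If all moments of $\mu$ are finite, then $\int(q-m)\,d\nu=0$ and, for
$k\geq2$,
\begin{equation}
\label{eq:moments}
\int(q-m)^k\,d\nu=M_k(m_2,\ldots,m_k):=\zeta(k)\,m_k+P_k(m_2,\ldots,m_{k-1}).
\end{equation}
Here the $P_k$ are polynomials that do not depend on $\mu$, and $P_2=0$.
All these integrals converge absolutely.
\end{lemma}

\begin{IEEEproof}
We have $\int|q-m|\,d\nu\leq\sum_n\sigma n^{-3/2}<\infty$, and each $S_n/n$
has mean $m$. This proves the first claim. Let $\kappa_j$ be the cumulants
of $\mu$. The moment--cumulant formula gives
\[
\Exp{(S_n-nm)^k}=\sum_{\mathcal P}n^{|\mathcal P|}\prod_{B\in\mathcal P}\kappa_{|B|},
\]
where $\mathcal P$ ranges over the partitions of $\{1,\ldots,k\}$ without
singletons, so that $|\mathcal P|\leq k/2$. Dividing by $n^{k+1}$ and
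summing over $n$, we obtain
\[
\int(q-m)^k\,d\nu=\sum_{\mathcal P}\zeta(k+1-|\mathcal P|)\prod_{B\in\mathcal P}\kappa_{|B|}.
\]
For even $k$ this also proves absolute convergence. For odd $k\geq3$
absolute convergence follows from $|x|^k\leq x^{k-1}+x^{k+1}$. The
partition with one block contributes $\zeta(k)\kappa_k$, and the others
involve only lower cumulants. Finally, $\kappa_j-m_j$ is a polynomial in
$m_2,\ldots,m_{j-1}$, and $\kappa_2=m_2$.
\end{IEEEproof}

The moment of order zero is infinite, but it can be compared between two
distributions.

\begin{lemma}
\label{lem:mass}
Let $\mu$ and $\tilde\mu$ have densities, finite third moments and the same
mean $m$. With $B_\varepsilon=\{q:|q-m|>\varepsilon\}$,
\[
\lim_{\varepsilon\to0}\big(\tilde\nu(B_\varepsilon)-\nu(B_\varepsilon)\big)
=\log(\tilde\sigma^2/\sigma^2).
\]
\end{lemma}

\begin{IEEEproof}
Let $F(x)=\Prob{\xi^2>x}$, with $\xi$ standard normal. By the
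Berry--Esseen theorem~\cite[XVI.5]{Feller},
\[
\big|\Prob{S_n/n\in B_\varepsilon}-F(n\varepsilon^2/\sigma^2)\big|\leq C/\sqrt n
\]
uniformly in $\varepsilon$. For fixed $n$ the left side tends to $0$ with
$\varepsilon$, because $S_n$ has no atoms. By dominated convergence,
$\nu(B_\varepsilon)-\sum_n n^{-1}F(n\varepsilon^2/\sigma^2)\to0$, and the
same holds for $\tilde\mu$. It remains to find the limit of
$\sum_n\varepsilon^2\gamma(n\varepsilon^2)$, where
$\gamma(x)=[F(x/\tilde\sigma^2)-F(x/\sigma^2)]/x$. The function $\gamma$ is
continuous on $(0,\infty)$, and $|\gamma|$ has the decreasing integrable
majorant $Cx^{-1/2}e^{-x/C}$ for some $C$. The sums therefore converge to
$\int_0^\infty\gamma$, which equals $\log(\tilde\sigma^2/\sigma^2)$ by
Frullani's formula.
\end{IEEEproof}

\begin{theorem}
\label{th:two}
Let $\mu$ have an exponential moment. If a distribution $\tilde\mu$ has the
same deadline curve and the same overload curve, then $\tilde\mu=\mu$.
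\end{theorem}

\begin{IEEEproof}
By Lemma~\ref{lem:tails}, $\tilde m=m$ and $\tilde\nu=\nu$ away from the
point $m$. The first term of~\eqref{eq:nu} shows that
$\tilde\mu\leq\tilde\nu$, so all moments of $\tilde\mu$ are finite.
Equation~\eqref{eq:moments} gives $\tilde m_k=m_k$ by induction on $k$. A
distribution with an exponential moment is determined by its moments.
\end{IEEEproof}

\section{Discrete computation times}
\label{sec:discrete}

We now show that, for a computation time on a grid and with an exponential
moment, the overload curve is not needed, and neither is most of the
deadline curve. We take the step $\Delta$ of the grid as the unit of time.

\subsection{Uniqueness from a window of budgets}

For $\mu$ with an exponential moment, let
$\theta_+=\sup\{\theta:\Lambda(\theta)<\infty\}$. The derivative $\Lambda'$
maps $(0,\theta_+)$ increasingly onto an interval $(m,\bar q)$, on which
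$I$ is finite, continuous, positive and increasing. If $\mu$ has bounded
support, $\bar q$ is the worst case computation time. For geometric and
Poisson distributions, $\bar q=\infty$.

\begin{theorem}
\label{th:discrete}
Let $\mu$ be concentrated on the integers and have an exponential moment.
Let $G\subset(m,\bar q)$ be a nonempty open interval. If a distribution
$\tilde\mu$ satisfies $\tilde p=p$ on $G$, then $\tilde\mu=\mu$.
\end{theorem}

\begin{remark}
The competitor $\tilde\mu$ is not assumed to be discrete or to have an
exponential moment. The theorem covers every nonconstant finitely supported
model produced by the resampling of~\cite{PFAF}, whatever the value of
$\Delta$.
\end{remark}

\begin{remark}
Budgets between the points of the grid are essential. For instance, all
distributions on $\{0,1\}$ have the same deadline probability at every
integer budget.
\end{remark}

\subsection{Proof of Theorem~\ref{th:discrete}}

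An average of $k$ integers can have reduced denominator $n$ only if $n$
divides $k$. The jumps of $p$ at budgets with a large prime denominator $n$
therefore isolate the $n$th term of~\eqref{eq:nu} on the exponential scale,
and reveal $I$. Before using this, we must show that $\tilde\mu$ also lives
on a grid.

Shrinking $G$, we may assume that its closure is a compact subset of
$(m,\bar q)$. We have $0<p<1$ on $G$. By Lemma~\ref{lem:tails},
$\tilde\nu=\nu$ on $G$, and every $q\in G$ satisfies $q>\tilde m$ and
$\tilde\mu((q,\infty))>0$. Fix $q_0\in G$ and points $y_1<q_0<y_2$ in the
support of $\tilde\mu$. Put
\[
r(x,n,j)=\frac{x+jy_2+(n-1-j)y_1}{n},\qquad
j_n=\Big\lfloor n\,\frac{q_0-y_1}{y_2-y_1}\Big\rfloor .
\]
As $n\to\infty$, both $r(x,n,j_n)$ and $r(x,n,j_n+1)$ tend to $q_0$,
uniformly for bounded $x$. Also, $j_n+1\leq n-1$ for large $n$.

\paragraph{The competitor is concentrated on the rationals}
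Suppose that $\tilde\mu$ charges a bounded set $B$ that contains no atom.
With positive probability $\tilde c_0\in B$, the next $j_n$ computation
times are close to $y_2$, and the following $n-1-j_n$ are close to $y_1$.
For large $n$ this places $\tilde S_n/n$ in $G$. On this event the average
is almost surely irrational: given the other terms, only countably many
values of $\tilde c_0$ make it rational. This is impossible, since $\nu$ is
concentrated on the rationals.

Hence $\tilde\mu$ is purely atomic, and we may take $y_1,y_2$ to be atoms.
Let $\alpha$ be the smaller of their masses. For any atom $x$, all large
$n$ and $j\in\{j_n,j_n+1\}$,
\begin{equation}
\label{eq:atom}
\nu(\{r(x,n,j)\})=\tilde\nu(\{r(x,n,j)\})\geq\tfrac1n\,\tilde\mu(\{x\})\,\alpha^{n-1}.
\end{equation}
Both points are therefore rational. Their difference shows that $y_2-y_1$
is rational. The choice $x=y_1$ then shows that $y_1$ is rational, and it
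follows that every atom $x$ is rational.

\paragraph{The competitor is concentrated on a grid}
Let $\lambda=I(\inf G)>0$. If $r\in G$ has reduced denominator $d_r$, then
$S_k=kr$ requires $d_r\mid k$. By~\eqref{eq:cramer},
\begin{equation}
\label{eq:jump}
\nu(\{r\})\leq\sum_{l\geq1}e^{-\lambda ld_r}\leq\frac{e^{-\lambda d_r}}{1-e^{-\lambda}} .
\end{equation}
Let $d_0$ be a common denominator of $y_1$ and $y_2$. Take an atom $x$, and
let $d$ be the reduced denominator of $d_0x$. Then
$d_0\,r(x,n,j)=a_j/(dn)$, where $a_j$ is an integer coprime to $d$ and
$a_{j+1}-a_j=dd_0(y_2-y_1)$. If $n$ is a large prime, it fails to divide at
least one of $a_{j_n},a_{j_n+1}$. The reduced denominator of the
corresponding point $r(x,n,j)$ is then a multiple of $dn$.
Comparing~\eqref{eq:atom} with~\eqref{eq:jump} and letting $n\to\infty$
gives $d\leq\lambda^{-1}\log(1/\alpha)$. This bound does not depend on $x$.
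Thus both distributions are concentrated on $M^{-1}\inte$ for some positive
integer $M$.

\paragraph{The rate functions agree}
Shrink $G$ again so that it contains no point of $M^{-1}\inte$. Take $q<r$
in $G$ and a prime $n$, and put $G_0=(q,\sup G)$ and
$B_n=G_0\cap(Mn)^{-1}\inte$. A point of $B_n$ has the form $a/(Mn)$ with
$n\nmid a$. Hence $S_k/k\in B_n$ implies $n\mid k$, and the same is true of
$\tilde S_k/k$. It follows that
\[
\frac1n\Prob{\tilde S_n/n\in G_0}\leq\tilde\nu(B_n)=\nu(B_n)
\leq\sum_{l\geq1}e^{-l\,n\,I(q)} .
\]
Let $n\to\infty$ along the primes. The lower bound in~\eqref{eq:cramer}
gives $\tilde I(r)\geq I(q)$. In particular $\tilde I>0$ on $G$. We can
therefore exchange the two distributions in the same argument and obtain
$I(r)\geq\tilde I(q)$. As $q<r$ are arbitrary and $I$ is continuous,
$\tilde I=I$ on $G$.

Finally, take $\theta\in(0,\theta_+)$ with $r=\Lambda'(\theta)\in G$. The
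function $x\mapsto\theta x-I(x)$ attains its maximum $\Lambda(\theta)$ at
$r$. So the concave function $x\mapsto\theta x-\tilde I(x)$ has a local,
hence global, maximum at $r$, with the same value. Thus
$\tilde\Lambda=\Lambda<\infty$ on an open interval, and $\tilde\mu=\mu$ by
uniqueness of Laplace transforms. \hfill$\Box$

\subsection{Sensitivity of the inversion}

The jumps used in the proof are very small. The following example shows
that no method of inversion can avoid high precision.

\begin{proposition}
\label{prop:ill}
For every integer $k\geq3$ there are two distributions on
$\{0,\ldots,2k\}$ at total variation distance $1/4$ such that
$|\tilde p(q)-p(q)|\leq2^{2-k}$ for all real $q\geq0$.
\end{proposition}

\begin{IEEEproof}
Let $\beta(j)=2^{-k}\binom kj$ for $0\leq j\leq k$, and $\beta(j)=0$
otherwise. Put
\[
U(j)=\tfrac12\beta(j)+\tfrac12\beta(j-k),\qquad
h(j)=\tfrac12(-1)^j\beta(j),\qquad \tilde U=U+h .
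\]
Both $U$ and $\tilde U$ are probability mass functions with mean $k$, and
$\frac12\sum_j|h(j)|=\frac14$. Both curves vanish for $q\leq k$, so let
$q>k$. Since $h^{*n}$ vanishes above $nk$,
\[
\Prob{\tilde S_n>nq}-\Prob{S_n>nq}=\sum_{j>nq}f_n(j),\qquad
f_n=(U+h)^{*n}-U^{*n}-h^{*n}.
\]
For $0<|t|\leq\pi$ write $\mathsf c=|\cos(t/2)|$ and
$\mathsf s=|\sin(t/2)|$. The Fourier transforms of $U$ and $h$ have moduli
at most $x=\mathsf c^k$ and $y=\mathsf s^k/2$. By the binomial theorem, that
of $f_n$ has modulus at most $(x+y)^n-x^n-y^n$. Since $\sum_jf_n(j)=0$, the
transform of its tail sums is obtained by dividing by $e^{it}-1$, which has
modulus $2\mathsf s$. Using $1-x-y\geq\mathsf s^2/2$, we have
\[
\sum_{n\geq1}\frac{(x+y)^n-x^n-y^n}{n}
=\log\Big(1+\frac{xy}{1-x-y}\Big)\leq\mathsf c^k\mathsf s^{k-2}.
\]
Lemma~\ref{lem:tails}, Fourier inversion and $\mathsf c\mathsf s\leq1/2$
now give
\[
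|\tilde p(q)-p(q)|\leq|\log\tilde p(q)-\log p(q)|
\leq\frac1{2\pi}\int_{-\pi}^{\pi}\tfrac12\mathsf c^k\mathsf s^{k-3}\,dt\leq2^{2-k}.
\]
\end{IEEEproof}

\section{Continuous computation times}
\label{sec:continuous}

This section contains the main results. Theorem~\ref{th:chart} identifies
the small changes of $\rho_u$ that come from a change of the density $u$.
Theorem~\ref{th:twins} applies it to the changes that the deadline curve
cannot see.

\subsection{The two curves as local coordinates}

\begin{definition}
A probability density $u$ on $[0,\infty)$ is \emph{regular} if
$w/C_0\leq u\leq C_0w$ for some log--concave probability density $w$ and
some constant $C_0$. We write $J=(a,b)$, with $0\leq a<b\leq\infty$, for
the interior of its support.
\end{definition}

Beta densities with both parameters at least one, gamma densities with
shape at least one and truncated Gaussian densities are regular. So is any
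density on a bounded interval that is bounded above and away from zero,
however many modes it has.

Fix a regular density $u$ with mean $m$ and variance $\sigma^2$. Let $E$ be
the Banach space of real measurable functions on $J$, extended by zero,
with finite norm
\[
\|g\|=\operatorname*{ess\,sup}_{J}\,|g|/u .
\]
Define
\begin{align*}
X&=\Big\{h\in E:\ \int h=0,\ \ \int xh(x)\,dx=0\Big\},\\
\cM&=\Big\{g\in E:\ \int(q-m)g(q)\,dq=0,\ \
\int(q-m)^2g(q)\,dq=\zeta(2)\sigma^2\big(e^{\int g}-1\big)\Big\}.
\end{align*}
If $h\in X$ and $\|h\|<1$, then $u+h$ is a regular density with mean $m$.
Log--concave densities decay exponentially, so integration against a
polynomial is continuous on $E$. The equations defining $\cM$, linearised
at $0$, are the integrals against $q-m$ and $(q-m)^2-\zeta(2)\sigma^2$.
They are independent, so near $0$ the set $\cM$ is a smooth submanifold of
codimension two. We denote its tangent space at $0$ by $Y$.

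\begin{theorem}
\label{th:chart}
For every regular density $u$, the map
\[
\cF(h)=\rho_{u+h}-\rho_u
\]
is a diffeomorphism from a neighbourhood of $0$ in $X$ onto a neighbourhood
of $0$ in $\cM$.
\end{theorem}

\begin{remark}
By Lemma~\ref{lem:tails}, $\rho_u$ equals $p'/p$ almost everywhere above
$m$, and $-\omega'/\omega$ almost everywhere below $m$. The theorem thus
says that, locally and at fixed mean, the equations of $\cM$ are the only
constraints on the two curves.
\end{remark}

\subsection{Proof of Theorem~\ref{th:chart}}

The term $n=1$ of~\eqref{eq:rho} contributes $h$ itself to $\cF(h)$. We
show that the remaining terms form a smooth map whose derivative at $0$ is
compact. Two regions need care: the ends of $J$, where $u$ may vanish, and
the point $m$, where the series diverges. Once this is done, the moment
identities show that the derivative of $\cF$ is injective, and its Fredholm
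index identifies its range.

\paragraph{The ends of the support}
We use Fradelizi's inequality~\cite{Fradelizi}: the supremum of a
log--concave probability density on $\real$ is at most $e$ times its value
at its mean.

\begin{proposition}
\label{prop:ends}
There are a constant $C_1$ and a function $\eta:J\to(0,\infty)$, tending to
$0$ at both ends of $J$, such that
\[
u^{*n}(nq)\leq C_1\,\eta(q)^{n-1}u(q)\qquad(q\in J,\ n\geq2).
\]
\end{proposition}

\begin{IEEEproof}
The set of $\theta$ for which $e^{\theta x}w(x)$ is integrable is an open
interval containing $(-\infty,0]$, because an integrable log--concave
function decays exponentially. Fix $q\in J$. The function
$\theta\mapsto\int e^{\theta(x-q)}w(x)\,dx$ tends to infinity at both ends
of this interval. At a finite end this follows from Fatou's lemma, and at
an infinite end from the fact that $w$ has mass on both sides of $q$. Let
$\eta_w(q)$ be its minimum, attained at $\theta$. Then
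$w_q(x)=e^{\theta(x-q)}w(x)/\eta_w(q)$ is a log--concave density with mean
$q$, and
\[
w^{*n}(nq)=\eta_w(q)^n\,w_q^{*n}(nq)\leq\eta_w(q)^n\sup w_q
\leq e\,\eta_w(q)^n\,w_q(q)=e\,\eta_w(q)^{n-1}w(q).
\]
The inequality follows with $\eta=C_0\eta_w$ and $C_1=eC_0^2$.

If $b=\infty$, a fixed small $\theta>0$ shows that $\eta_w(q)\to0$ as
$q\to b$. If $b<\infty$, then
$\limsup_{q\to b}\eta_w(q)\leq\int e^{\theta(x-b)}w(x)\,dx$ for every
$\theta$, and the right side tends to $0$ as $\theta\to\infty$. At $a$ we
let $\theta\to-\infty$ instead.
\end{IEEEproof}

\paragraph{The singularity at the mean}
Fix a compact interval $K=[a_1,b_1]\subset J$ with $a_1<m<b_1$ and
$\eta\leq1/4$ on $J\setminus K$. Constants below may depend on $u$ and $K$.

For $g\in E$ put $\hat g(s)=\int e^{sx}g(x)\,dx$. Choose $\theta_0>0$ with
$\int e^{2\theta_0x}u(x)\,dx<\infty$. On the strip
$|\operatorname{Re}s|\leq\theta_0$, the function $\hat g$ is analytic and
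bounded by $C\|g\|$. By the Riemann--Lebesgue lemma it tends to $0$
uniformly as $|\operatorname{Im}s|\to\infty$. Since $u$ is bounded,
Plancherel's theorem bounds its $L^2$ norm on each vertical line by
$C\|g\|$. All contours below lie in this strip and are oriented upwards.
For $h\in X$ set
\[
z_h(q,s)=e^{-qs}\big(\hat u(s)+\hat h(s)\big).
\]

\begin{proposition}
\label{prop:contour}
There are $\tau,\delta>0$ with the following properties. For $q\in[m,b_1]$
we have $|1-z_0(q,s)|\geq\delta$ on the line $\operatorname{Re}s=-\tau$.
If moreover $q\neq m$, $h\in X$ and $\|h\|\leq\delta$, then
\begin{equation}
\label{eq:contour}
\sum_{n\geq2}(u+h)^{*n}(nq)=\frac1{|q-m|}
+\frac1{2\pi i}\int_{\operatorname{Re}s=-\tau}\frac{z_h(q,s)^2}{1-z_h(q,s)}\,ds .
\end{equation}
The same statements hold for $q\in[a_1,m]$ with the line
$\operatorname{Re}s=\tau$.
\end{proposition}

\begin{IEEEproof}
Let $q\in[m,b_1]$. We first show that $s=0$ is the only zero of $1-z_h$ in
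a strip $-\tau\leq\operatorname{Re}s\leq0$.

Since $\hat h(0)=\hat h'(0)=0$, near the origin we can write
\[
z_h(q,s)=\exp\big(s\,[\,m-q+s\psi_h(s)\,]\big),\qquad
\psi_h(s)=\sigma^2/2+O(|s|+\|h\|).
\]
Choose $r>0$ and $\delta\in(0,1)$ so that, for $|s|\leq r$ and
$\|h\|\leq\delta$, the exponent has modulus less than $2\pi$ and
$\operatorname{Re}\psi_h(s)>0$. A solution $s\neq0$ of $z_h=1$ in this disc
satisfies $s=(q-m)/\psi_h(s)$. This forces $q>m$ and
$\operatorname{Re}s>0$.

Because $u$ is a density, $\sup_{|t|\geq r/2}|\hat u(it)|<1$. Also,
$|z_h(q,\theta+it)|\leq|\hat u(it)|+O(|\theta|+\|h\|)$ uniformly in $t$ and
$q$. If $\tau\leq r/2$ and $\delta$ are small enough, $|z_h|$ is therefore
bounded by a constant less than $1$ for $|\theta|\leq\tau$ and
$|t|\geq r/2$. This region and the disc cover the strip, which proves the
claim about zeros. The remaining part $|t|\leq r/2$ of the line
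$\operatorname{Re}s=-\tau$ is compact, as is $[m,b_1]$. The lower bound on
$|1-z_0|$ follows after decreasing $\delta$.

Now let $q>m$. We have $z_h(q,0)=1$ and $\partial_sz_h(q,0)=m-q<0$. So
there is $\theta>0$ such that
$|z_h(q,s)|\leq z_h(q,\operatorname{Re}s)<1$ for
$0<\operatorname{Re}s\leq\theta$. For $n\geq2$ the function $(u+h)^{*n}$ is
continuous and $z_h^n$ is integrable on vertical lines. Fourier inversion
gives
\[
(u+h)^{*n}(nq)=\frac1{2\pi i}\int_{\operatorname{Re}s=\theta}z_h(q,s)^n\,ds .
\]
Summing over $n\geq2$, by dominated convergence, produces the integrand
$z_h^2/(1-z_h)$. We move the line to $\operatorname{Re}s=-\tau$. The
horizontal segments contribute nothing in the limit, since $z_h\to0$. The
only pole crossed is $s=0$, with residue $1/(q-m)$. This
proves~\eqref{eq:contour}. For $q\in[a_1,m]$ the argument is the same with
the two half planes exchanged, and the residue enters with the opposite
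sign.
\end{IEEEproof}

The singular term in~\eqref{eq:contour} depends on the density only through
its mean, so it cancels in $\cF$.

\begin{proposition}
\label{prop:compact}
The map $\cF$ is smooth from a neighbourhood of $0$ in $X$ into $E$. Its
derivative at $0$ is $Ah=h+R_1h$, where $R_1:X\to E$ is compact.
\end{proposition}

\begin{IEEEproof}
We construct $j$--linear maps $R_j:X^j\to E$ with $\|R_j\|\leq C^j$ such
that $\cF(h)=h+\sum_{j\geq1}R_j(h,\ldots,h)$ for small $h$. This implies
smoothness.

For $q\in J\setminus K$, the binomial expansion of $(u+h)^{*n}$ leads to
\[
R_j(h_1,\ldots,h_j)(q)=\sum_{n\geq\max\{2,j\}}\binom nj
\big(h_1*\cdots*h_j*u^{*(n-j)}\big)(nq).
\]
Using $|h_l|\leq\|h_l\|u$, $\binom nj\leq2^n$, $\eta\leq1/4$ and
Proposition~\ref{prop:ends}, we get
\begin{equation}
\label{eq:outer}
|R_j(h_1,\ldots,h_j)(q)|\leq8C_1\,\eta(q)\,u(q)\prod_l\|h_l\| .
\end{equation}
The same estimate justifies the rearrangement of the sums for $\|h\|<1$.

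For $q\in(m,b_1]$, subtract from~\eqref{eq:contour} the same equation with
$h=0$. Put $y=e^{-qs}\hat h(s)$. For small $h$, on the line of integration,
\[
\frac{z_h^2}{1-z_h}-\frac{z_0^2}{1-z_0}
=\frac{z_0(2-z_0)}{(1-z_0)^2}\,y+\sum_{j\geq2}\frac{y^j}{(1-z_0)^{j+1}} .
\]
Define $R_j$ as $(2\pi i)^{-1}$ times the integral of the term of degree
$j$, with $y^j$ replaced by $\prod_le^{-qs}\hat h_l(s)$. Each term has two
factors in $L^2$, namely $z_0$ and $y$ for $j=1$, and two copies of $y$ for
$j\geq2$. The other factors are bounded. Hence
$|R_j(h_1,\ldots,h_j)(q)|\leq C^j\prod_l\|h_l\|$ uniformly in $q$. The
interval $[a_1,m)$ is treated in the same way. Since $u$ is bounded away
from zero on $K$, these estimates and~\eqref{eq:outer} give
$\|R_j\|\leq C^j$ for a larger $C$.

It remains to prove compactness. On $(m,b_1]$,
\[
R_1h(q)=\int_{\operatorname{Re}s=-\tau}\hat h(s)\,\chi(q,s)\,ds,\qquad
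\chi=\frac{e^{-qs}z_0(2-z_0)}{2\pi i\,(1-z_0)^2}.
\]
The kernel is continuous in $q$ on the closed interval $[m,b_1]$, and
$|\chi(q,s)|\leq C|\hat u(s)|$. So $q\mapsto\chi(q,\cdot)$ is continuous
into $L^2$. By the Cauchy--Schwarz inequality, the functions $R_1h$ with
$\|h\|\leq1$ are uniformly bounded and uniformly equicontinuous on
$(m,b_1]$, and likewise on $[a_1,m)$. By the Arzel\`a--Ascoli theorem,
$\mathbf 1_KR_1$ is compact.

The operator $R_1$ is determined by the derivative of $\cF$, so it does not
depend on $K$. By~\eqref{eq:outer},
$\|R_1-\mathbf 1_KR_1\|\leq8C_1\sup_{J\setminus K}\eta$, which tends to $0$
as $K$ increases to $J$. Hence $R_1$ is compact.
\end{IEEEproof}

\paragraph{Inversion of the derivative}
Let $h\in X$ be small, and let $\tilde m_k$ be the central moments of
$u+h$, with $\tilde\sigma^2=\tilde m_2$. The function $g=\cF(h)$ lies in
$E$, so it is integrable. Lemmas~\ref{lem:moments} and~\ref{lem:mass} give
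\begin{equation}
\label{eq:data}
\begin{gathered}
\int g=\log\frac{\tilde\sigma^2}{\sigma^2},\qquad\int(q-m)\,g=0,\\
\int(q-m)^kg=M_k(\tilde m_2,\ldots,\tilde m_k)-M_k(m_2,\ldots,m_k)\qquad(k\geq2).
\end{gathered}
\end{equation}
For $k=2$ the right side is $\zeta(2)(\tilde\sigma^2-\sigma^2)$. Therefore
$\cF$ takes its values in $\cM$, and $AX\subset Y$.

Next, $A$ is injective. Let $h\in X$ be nonzero. Since $\hat h$ is analytic
on a strip and not identically zero, there is a least $k$ with
$\int(x-m)^kh\neq0$. By the definition of $X$, $k\geq2$. For small real
$t$, the densities $u+th$ and $u$ have the same moments of order less than
$k$. So~\eqref{eq:moments} and~\eqref{eq:data} give
\[
\int(q-m)^k\cF(th)=t\,\zeta(k)\int(x-m)^kh .
\]
Differentiating at $t=0$ shows that $\int(q-m)^kAh\neq0$, and hence
$Ah\neq0$.

The inclusion of $X$ in $E$ is a Fredholm operator of index $-2$. Adding a
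compact operator preserves the Fredholm property and the
index~\cite[Theorem~IV.5.26]{Kato}. Since $A$ is injective, $AX$ has
codimension two in $E$. It is contained in $Y$, which also has codimension
two, so $A:X\to Y$ is an isomorphism. The inverse function theorem, applied
to $\cF$ as a map into $\cM$, completes the proof. \hfill$\Box$

\subsection{Construction of the twins}

\begin{theorem}
\label{th:twins}
Let $u$ be a regular density.

I) The twins of $u$ near $u$ in $E$ are exactly the densities
$u+\cF^{-1}(g)$, where $g\in\cM$ is near $0$ and vanishes on $(m,b)$. They
form a smooth manifold of infinite dimension.

II) Let $k\geq2$ and $\varepsilon>0$. Every vector
$(\tilde m_2,\ldots,\tilde m_k)$ sufficiently close to $(m_2,\ldots,m_k)$
is the vector of central moments of a twin $\tilde u$ with
$|\tilde u-u|\leq\varepsilon u$.
\end{theorem}

\begin{IEEEproof}
By Lemma~\ref{lem:tails}, a density $u+h$ near $u$ is a twin exactly when
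$h\in X$ and $\cF(h)=0$ almost everywhere on $(m,b)$. Together with
Theorem~\ref{th:chart}, this gives the description in~I. Let $E_-$ be the
closed subspace of functions that vanish on $(m,b)$. The two linearised
equations of $\cM$ remain independent on $E_-$. So, near $0$, the set
$\cM\cap E_-$ is a submanifold of codimension two in the infinite
dimensional space $E_-$.

For II, fix a compact interval $K_0\subset(a,m)$ of positive length. Insert
the desired moments in the right sides of~\eqref{eq:data}. This prescribes
the $k+1$ numbers $\int(q-m)^jg$, $0\leq j\leq k$. The Gram matrix of
$1,q-m,\ldots,(q-m)^k$ on $K_0$ is invertible. Hence exactly one function
$g$ with these integrals is a polynomial of degree at most $k$ on $K_0$ and
zero elsewhere. It belongs to $\cM\cap E_-$, and $\|g\|\to0$ as the desired
moments approach those of $u$. When they are close enough,
$\tilde u=u+\cF^{-1}(g)$ is a twin with $\|\tilde u-u\|\leq\varepsilon$.
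Its central moments satisfy~\eqref{eq:data}, and by the triangular form
of~\eqref{eq:moments} they are the desired ones.
\end{IEEEproof}

The curve always reveals the mean, as the threshold above which it is
positive. For a regular density it determines none of the central moments
of order two or more.

\section{Calibration from Deadline Misses}
\label{sec:calibration}

Suppose that a designer adjusts a regular density until it matches the miss
ratio of a task at all budgets. We examine what such a model can get wrong,
and what it cannot.

\subsection{Longer deadlines}
\label{sec:long}

For an integer $L\geq1$, the steady state probability of missing the
relative deadline $LT$ is
\[
\phi_L(q)=\lim_{k\to\infty}\Prob{v_k>Lq}
=\Prob{\sup_{n\geq0}(S_n-nq)>(L-1)q},
\]
where $S_0=0$. Twins have the same $\phi_1=1-p$.

\begin{corollary}
\label{cor:long}
For every regular density $u$ and every $\varepsilon>0$ there is a twin
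$\tilde u$, with $|\tilde u-u|\leq\varepsilon u$, that has the following
property. For every $\Theta>1$ there are an integer $L$ and a budget $q>m$
such that $\tilde\phi_L(q)>\Theta\,\phi_L(q)>0$.
\end{corollary}

\begin{IEEEproof}
Theorem~\ref{th:twins} provides a twin with $\tilde\sigma^2>\sigma^2$.
Kingman's heavy traffic theorem~\cite[X.7]{Asmussen} states that, for a
distribution of finite variance, $(q-m)\sup_{n\geq0}(S_n-nq)$ converges in
law as $q\downarrow m$ to an exponential variable with mean $\sigma^2/2$.
Fix $x>0$, put $q=m+x/L$ and let $L\to\infty$. Then
$\phi_L(q)\to e^{-2mx/\sigma^2}$ and
$\tilde\phi_L(q)\to e^{-2mx/\tilde\sigma^2}$. The ratio of the second limit
to the first exceeds $\Theta$ when $x$ is large.
\end{IEEEproof}

The large ratios in this proof occur at small miss probabilities and long
deadlines. The corollary concerns relative error.

\subsection{Bounds on the variance}

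The restriction to small changes in part~II of Theorem~\ref{th:twins}
cannot be dropped. For $j=1,2$, the numbers
\[
V_j=\int_{(m,\infty)}(q-m)^j\,d\nu
=-j\int_m^\infty(q-m)^{j-1}\log p(q)\,dq
\]
depend only on the deadline curve. Suppose that all moments of $\mu$ are
finite. The same then holds for every twin, since $\tilde\mu\leq\nu$ on
$(m,\infty)$. Lemma~\ref{lem:moments} gives
$\int_{[0,m)}(m-q)\,d\nu=V_1$. As $(m-q)^2\leq m(m-q)$ on $[0,m)$, it also
gives
\begin{equation}
\label{eq:variance}
V_2\leq\zeta(2)\,\sigma^2\leq V_2+mV_1 .
\end{equation}

\begin{example}
Let $u(x)=e^{-x}$. For $q<1$,
$\rho_u(q)=\sum_ne^{-nq}(nq)^{n-1}/(n-1)!$ is the mean $1/(1-q)$ of the
Borel distribution. Hence $\omega(q)=1-q$, $V_1=1$ and $V_2=\zeta(2)-1/2$.
By~\eqref{eq:variance}, the variance of every twin differs from $1$ by at
most $1/(2\zeta(2))<0.31$. By Theorem~\ref{th:twins}, every variance
sufficiently close to $1$ occurs. In queueing terms, the probability of not
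waiting in the D/M/1 queue, known for all inter--arrival times, does not
characterise exponential service.
\end{example}

\subsection{Discussion}

The beta density with parameters $2$ and $7$ used in~\cite{PFAF}
illustrates both sides of the answer. Its nonconstant resampled versions
have no twins but themselves, however fine the grid. The density itself has
an infinite dimensional family of twins. Uniqueness for the resampled
models is thus an effect of the grid, and it is lost in the limit.

The procedure of~\cite{PFAF} is not affected, because it measures the
computation times directly. Our results bear on what agreement of the miss
ratios adds to such measurements. For a regular density, even perfect
agreement at every bandwidth does not certify the distribution.

\section{Conclusions and Future Work}
\label{sec:conclusions}

We have studied whether the deadline curve of a reservation determines the
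distribution of i.i.d.\ computation times. It does for integer valued
computation times with an exponential moment, and a window of budgets in
$(m,\bar q)$ is enough. It never does for a regular density. In that case
the nearby twins are parametrised by the overload curve, subject to two
scalar equations, and the two curves together restore uniqueness.

\noindent{\bf Future work.} Our theorems leave open heavy tailed
distributions, densities whose support has gaps, and mixtures of atoms and
densities. The description of the twins is local, and we give no numerical
estimate of its radius. In particular, the exact range of variances
within~\eqref{eq:variance} is unknown even for the exponential density. It
would also be useful to know whether the steady state curves for two
different deadlines determine a regular density, since they could be
measured without overloading the task.

\end{document}
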